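# Where the twin peaks come apart: a cubic threshold in tanh random feature regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demyanenko, Feinauer, Malatesta and Saglietti found that the Boolean mean dimension (BMD) of a trained network peaks together with its generalization error at the interpolation threshold. Their calculation assumes independent input pixels. We determine how far this assumption can be dropped in their random feature model with tanh activation and square loss. The width is proportional to the sample size $P$, and the input dimension $D$ diverges before the regularization vanishes. If $P=o(D^3)$, the BMD is maximal at the threshold for every set of normalized, nearly orthogonal inputs labelled by a random single-neuron teacher with a bounded odd link. The maximum is an explicit function of an effective dimension of the inputs, and the curve is flat when this dimension is $o(D)$. The exponent 3 is sharp. Whenever $D^3\ll P\ll D^5$, there is a binary classification task of this kind on which the limiting BMD is a strictly decreasing function of the test loss. It then has its minimum where the generalization error peaks. At larger polynomial sample sizes, the same reversal occurs for the original linear teacher, with an arbitrarily small fixed fraction of duplicated pixels.

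## 1 Introduction

The test error of a weakly regularized model often peaks when the model is just large enough to fit its training set [2]. Observing this peak requires held-out data, so it would be useful to recognize it from the trained function alone.

Demyanenko et al. [1] proposed the *Boolean mean dimension* (BMD) for this purpose. It is the average degree of the Fourier expansion of the network on uniform binary inputs. For a random feature model trained on independent pixels, their replica calculation shows that the BMD peaks together with the generalization error. They also observed the two peaks on image data, where the training inputs look nothing like those used to measure the BMD. This suggests that the coincidence might hold for any input distribution.

In the present work we find the range of sample sizes in which it does. We consider their model with tanh activation and square loss, in the high-dimensional limit. The inputs are normalized and nearly orthogonal but otherwise arbitrary, and the labels come from a class that includes their random teacher. With $o(D^3)$ samples in dimension $D$, no width ratio and no regularization gives a larger BMD than the ridgeless limit at the interpolation threshold.

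Just above $D^3$ samples this fails. We duplicate pixels and obtain a task on which the BMD ranks the trained models in exactly the wrong order. As width ratio and regularization vary, a lower BMD always means a higher test loss. With more samples, the same happens for the linear teacher of [1].

Both results come from one decomposition. The trained network is a kernel predictor plus a fluctuation, and the fluctuation diverges at the threshold. The BMD rises there if the fluctuation has the higher mean degree, and falls if the kernel predictor does.

## 2 Related works

### 2.1 Random Features and Double Descent

Double descent in the random feature model [3] was computed in [4, 5] for $P$ proportional to $D$. Hu, Lu and Misiakiewicz [6] treated polynomial scalings on the sphere. The test loss in our examples behaves as in their work: low degrees are learned, and the remainder acts as noise.

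Our main tool, Proposition 4.1, has the form of the test error formula for deterministic data conjectured by Louart, Liao and Couillet [7]. Latourelle-Vigeant and Paquette [8] proved that formula for proportional dimensions and data matrices of bounded norm. The effective ridge appears in [9], and dimension-free formulas under concentration hypotheses appear in [10]. We need unbounded data matrices and test inputs off the training distribution, so we give a direct proof. It uses the standard leave-one-out method [11] and the small-ball method [12].

Nearly orthogonal inputs with a random single-neuron teacher were studied by Wang and Zhu [13], for widths much larger than $P$. Our lower bound on the kernel matrix follows their argument.

### 2.2 Mean Dimension and Distribution Shift

The mean dimension comes from the analysis of variance [14]. On the cube it is the total influence divided by the variance [15]. Random features have also been analyzed under covariate shift [16] and on unseen parts of the cube [17]. Those works concern the test error and a bias toward low degree, respectively. We know of no earlier theorem locating the BMD peak for correlated inputs, and no earlier example in which it is reversed.

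## 3 Mean Dimension

Write $x^S=\prod_{k\in S}x_k$. A function on $\{-1,1\}^D$ has a unique expansion $f(x)=\sum_{S\subseteq[D]}\hat f_Sx^S$. Its weight at level $j$ and its BMD are

$$W_j[f]=\sum_{|S|=j}\hat f_S^2,\qquad M_f=\frac{\sum_{j\ge1}jW_j[f]}{\sum_{j\ge1}W_j[f]}.$$

As in [1], both always refer to the uniform distribution, whatever the training inputs are.

Let $Z\sim\mathcal N(0,1)$, and let $h_j$ be the orthonormal Hermite polynomials. Throughout, $\sigma=\tanh=\sum_{j\text{ odd}}a_jh_j$. In the notation of [1],

$$\kappa_1=a_1,\qquad \kappa_2=\mathbb E\,\sigma(Z)^2=\sum_ja_j^2,\qquad \bar\kappa_2=\mathbb E\,\sigma'(Z)^2=\sum_jja_j^2 .$$

## 4 Analytical results

### 4.1 Model definition and learning task

Let $F_1,\dots,F_N$ be independent copies of $F\sim\mathcal N(0,I_D)$, and put $g_x(F)=\sigma(F\cdot x/\sqrt D)$. The trained model is

$$\hat y(x)=\frac1{\sqrt N}\sum_{i=1}^Nw_i\,g_x(F_i),\qquad w\ \text{ minimizing }\ \sum_{\mu=1}^P\big(y^\mu-\hat y(x^\mu)\big)^2+\lambda\|w\|^2 .$$

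We let $D,P,N\to\infty$ with $P/N\to\alpha\in(0,\infty)$ and $\lambda>0$ fixed. The ridgeless limit $\lambda\to0$ is taken afterwards.

Put $u_\mu=x^\mu/\sqrt D$ and $\Theta_{\mu\nu}=u_\mu\cdot u_\nu$. Let $\phi=(g_{x^\mu}(F))_{\mu\le P}$, and let $K=\mathbb E\,\phi\phi^\top$ be the kernel matrix. We make three assumptions.

- **(A1)** The inputs are deterministic, $\|u_\mu\|=1$, and $|\Theta_{\mu\nu}|\le P^{-\epsilon}$ for $\mu\ne\nu$, with $\epsilon>0$ fixed.
- **(A2)** The labels are independent of the features, and $\mathbb E\,yy^\top\preceq CK$.
- **(A3)** The ratio $P/(y^\top K^{-1}y)$ is bounded in probability.

Under (A1), the last two hold for every *random teacher*

$$y^\mu=\tau(\theta\cdot u_\mu),\qquad\theta\sim\mathcal N(0,I_D),\tag{1}$$

whose link $\tau=\sum_jb_jh_j$ is bounded, odd and nonzero (Lemma A.2). The linear teacher of [1] is $\tau=\operatorname{sign}$.

### 4.2 The Fourier spectrum of the trained model

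Let $\gamma>0$ be the unique solution of

$$\frac\lambda\gamma+\frac1N\operatorname{tr}J=1,\qquad J=K(K+\gamma)^{-1}.\tag{2}$$

Define the kernel predictor $\bar y$, a scalar $q$, and an operator $\mathcal J$ on functions of $F$ by

$$\bar y(x)=\mathbb E[g_x\phi^\top](K+\gamma)^{-1}y,\qquad q=\frac{y^\top K(K+\gamma)^{-2}y}{N-\operatorname{tr}J^2},\qquad \mathcal Jg=\mathbb E[g\phi^\top](K+\gamma)^{-1}\phi .$$

The function $x\mapsto(g_x-\mathcal Jg_x)(F)$ is the part of a random neuron that kernel regression fails to recover from its values on the training set. Let $\rho_j$ be its mean weight at level $j$.

**Proposition 4.1.** *Under (A1) and (A2), for every fixed $j$,*

$$W_j[\hat y]=W_j[\bar y]+q\rho_j+o_{\mathbb P}(1).$$

*Moreover, $\lim_{n\to\infty}\limsup_D\mathbb P\big(\sum_{j>n}jW_j[\hat y]>\varepsilon\big)=0$ for every $\varepsilon>0$.*

All proofs are in the Supplemental Material.

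### 4.3 Fewer than $D^3$ samples: a maximum at the threshold

Define

$$d_{\rm eff}=\kappa_1^2\operatorname{tr}(\Theta K^{-1}),\qquad M_\star=1+\frac{\bar\kappa_2-\kappa_2}{\kappa_2-\kappa_1^2\,d_{\rm eff}/D}.$$

Since $K\succeq\kappa_1^2\Theta$, the effective dimension $d_{\rm eff}$ is at most the dimension of the span of the inputs.

**Theorem 4.2.** *Assume (A1)–(A3) and $P=o(D^3)$. Let $\varepsilon>0$.*

*(a) For every $\alpha$ and $\lambda$, $\ \mathbb P(M_{\hat y}>M_\star+\varepsilon)\to0$.*

*(b) For $\alpha=1$, $\ \lim_{\lambda\to0}\limsup_D\mathbb P(|M_{\hat y}-M_\star|>\varepsilon)=0$.*

*(c) If $d_{\rm eff}=o(D)$, then $M_{\hat y}\to\bar\kappa_2/\kappa_2$ in probability for every $\alpha$ and $\lambda$.*

The maximum $M_\star$ does not depend on the labels, and it determines $d_{\rm eff}/D$. The authors of [1] asked whether the BMD can reveal an effective dimension of the data. In this model, its maximal value does.

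### 4.4 More than $D^3$ samples: the peak can become a trough

Fix $\delta\in[1/2,1]$ and put $d=\lceil\delta D\rceil$. Draw the inputs independently as

$$x=(s_1,\dots,s_d,s_1,\dots,s_{D-d}),\qquad s\text{ uniform on }\{-1,1\}^d.\tag{3}$$

Every pixel is a fair sign, and a fraction $1-\delta$ of the pixels are copies. For an odd integer $L$, write $\tau_{\le L}=\sum_{j\le L}b_jh_j$ and set

$$A=\sum_{j>L}a_j^2,\qquad B=\sum_{j>L}b_j^2,\qquad W_j^{\rm sig}=b_j^2\delta^j\mathbf 1_{j\le L},\qquad W_j^{\rm fl}=a_j^2\big(1-\delta^j\mathbf 1_{j\le L}\big).$$

Let $t$ be the root of $(1-t)(1-\alpha t)=\lambda t/A$ in $(0,\min(1,1/\alpha))$, and put

$$q_\infty=\frac BA\,\frac{\alpha t^2}{1-\alpha t^2}.$$

**Theorem 4.3.** *Take the inputs (3) and a teacher (1), with $D^L\ll P\ll D^{L+2}$. Then (A1) holds with probability tending to one. For every $\alpha$ and $\lambda$, the test loss on a fresh input from (3) and the BMD satisfy, in probability,*

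$$\mathbb E_x\big(\hat y(x)-\tau(\theta\cdot x/\sqrt D)\big)^2\to B+Aq_\infty,\qquad M_{\hat y}\to\frac{\sum_jj\,(W_j^{\rm sig}+q_\infty W_j^{\rm fl})}{\sum_j(W_j^{\rm sig}+q_\infty W_j^{\rm fl})}.$$

*If $\tau$ takes the values $\pm1$ and has finitely many jumps, the classification error, averaged over data, teacher and features, tends to*

$$\epsilon_g=\frac12-\frac12\,\mathbb E\operatorname{erf}\left(\frac{\tau(Z)\,\tau_{\le L}(Z)}{\sqrt{2Aq_\infty}}\right).$$

Let $M_{\rm sig}$ and $M_{\rm fl}$ be the mean degrees of the signal weights $W^{\rm sig}$ and the fluctuation weights $W^{\rm fl}$. The limiting BMD moves monotonically from the first to the second as $q_\infty$ grows.

**Corollary 4.4.** *In Theorem 4.3, make either of the following choices.*

*(i) $\delta=1/2$, $L=3$ and $\tau(z)=\operatorname{sign}(z^3-2z\ln2)$. Then $M_{\rm sig}=3$ and $M_{\rm fl}\le\sqrt5$.*

*(ii) $0.98\le\delta<1$, $\tau=\operatorname{sign}$, and $L$ large enough in terms of $\delta$. Then $M_{\rm fl}<3<M_{\rm sig}$, and suitable $\delta$ and $L$ make $M_{\rm sig}$ arbitrarily large.*

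*In both cases, as $\alpha$ and $\lambda$ vary, the limiting BMD is a strictly decreasing function of the limiting test loss. In the ridgeless limit:*

- *the BMD strictly decreases for $N/P<1$, equals $M_{\rm fl}$ at $N/P=1$, and strictly increases for $N/P>1$;*
- *the BMD tends to $M_{\rm sig}$ as $N/P\to0$ or $N/P\to\infty$;*
- *$\epsilon_g=1/2$ at $N/P=1$, and $\epsilon_g<1/2$ at every other ratio.*

The teacher in (i) is the reversed-wedge perceptron [18], and numerically $M_{\rm fl}\approx1.31$. This example satisfies (A1)–(A3), and $P/D^3$ may diverge arbitrarily slowly. The exponent in Theorem 4.2 therefore cannot be raised.

Theorem 4.3 also illustrates both possibilities in Theorem 4.2. For $L=1$ and the linear teacher, $M_{\rm sig}=1<M_{\rm fl}$, so the peak is strict. For a flat curve, repeat each of $d$ independent signs $d$ times and take $P=D=d^2$. On these inputs the model is exactly the one in dimension $d$ with $\delta=1$ and $L=1$, so its ridgeless test loss diverges at the threshold. Yet $d_{\rm eff}\le d=o(D)$, so its limiting BMD is constant.

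## 5 Discussion

With $o(D^3)$ samples, the kernel predictor is asymptotically linear on the uniform cube. All higher-degree weight then comes from the fluctuation, and the BMD is largest when the fluctuation dominates. With more samples the model can learn interactions. If some input directions are absent from the data, the fluctuation keeps a linear component along them, and overfitting can lower the mean degree. On the tasks of Corollary 4.4, choosing the width or the ridge by minimizing the BMD selects the largest test loss.

These examples do not contradict the calculation in [1], which has independent pixels, or its experiments, which use far fewer than $D^3$ samples. They are asymptotic, and we give no rates. The trough in (i) is broad because $A\approx0.005$. A bounded real-valued link close to $h_3$ makes $B$ small and the trough arbitrarily narrow. We have not treated the window $P\asymp D^3$, the cross-entropy loss, or trained first layers.

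# Supplemental Material

Constants $c,C>0$ do not depend on $D$. We write $X\prec\xi$ if $\|X\|_{L^p}\le C_p\xi$ for every finite $p$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Besides symmetrization, contraction and bounded differences, we use the following standard facts [15, 19].

- *Gaussian Poincaré:* $\operatorname{Var}f(F)\le\mathbb E\|\nabla f\|^2$.
- *Hypercontractivity:* $\|f\|_{L^p}\le(p-1)^{m/2}\|f\|_{L^2}$ for Gaussian polynomials of degree at most $m$ and $p\ge2$.
- *Efron–Stein:* $\operatorname{Var}X\le\sum_i\mathbb E(X-X_i)^2$ whenever $X_i$ does not depend on $F_i$.
- *Mehler's formula:* $\mathbb E\,h_j(F\cdot u)h_k(F\cdot u')=\mathbf 1_{j=k}(u\cdot u')^j$ for unit vectors. It implies

$$|\operatorname{Cov}(f(F\cdot u),f(F\cdot u'))|\le|u\cdot u'|\operatorname{Var}f(Z).\tag{4}$$

## A Preliminary estimates

By Mehler's formula, $K=\sum_ja_j^2\Theta^{\circ j}$, where $\circ$ denotes entrywise powers. In particular $\operatorname{tr}K\le P$.

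The function $\sigma'$ has the positive Fourier transform $\pi\omega/\sinh(\pi\omega/2)$. For odd $j$ this gives

$$\sqrt{j!}\,|a_j|=|\mathbb E\sigma^{(j)}(Z)|=\frac12\int\frac{\omega^{j}e^{-\omega^2/2}}{\sinh(\pi\omega/2)}\,d\omega>0 .$$

By (A1), $\|\Theta^{\circ j}-I\|\le P^{1-j\epsilon}$, so

$$\tfrac12I\preceq\Theta^{\circ j}\preceq\tfrac32I\qquad\text{when }j\epsilon\ge2.\tag{5}$$

Hence $K\succeq cI$, with $c$ depending only on $\epsilon$. Put $z=K^{-1/2}\phi$, so that $\mathbb E\,zz^\top=I$ and $\|z\|^2\le CP$. Let $z_i=z(F_i)$ and

$$R=\Big(\frac1N\sum_iz_iz_i^\top+\lambda K^{-1}\Big)^{-1}.$$

**Lemma A.1.** *Under (A1), uniformly over deterministic matrices $Q$ and $Y$:*

*(a) $\operatorname{Var}(z^\top Qz)\le o(P^2)\|Q\|^2$;*

*(b) $\|Yz\|\prec\|Y\|_F$;*

*(c) $\|R\|\prec1$, also after one or two features are removed.*

*Proof.* (a) Write $z^\top Qz=\phi^\top Q'\phi$, where $\|Q'\|\le C\|Q\|$. Since $|\sigma|,|\sigma'|\le1$, the squared gradient in $F$ is at most $4P\|\Theta\|\|Q'\|^2$. Now use $\|\Theta\|\le1+P^{1-\epsilon}$ and the Poincaré inequality.

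(b) By Minkowski's inequality it suffices to prove $\|v^\top\phi\|_{L^p}\le C_p\|v^\top\phi\|_{L^2}$ for even $p$. Choose $m\ge p/(2\epsilon)$. Hypercontractivity handles the Hermite components of degree below $m$. The remainder is $\sum_\mu v_\mu\sigma_{\ge m}(F\cdot u_\mu)$, where $\sigma_{\ge m}=\sum_{j\ge m}a_jh_j$ has all Gaussian moments.

Expand its $p$-th moment over tuples of indices. Tuples in which every index is repeated contribute at most $C\|v\|^p$. If $\mu$ occurs only once, the projection of $u_\mu$ on the span of the other vectors of the tuple has length $r\le CP^{-\epsilon}$. The conditional expectation of $\sigma_{\ge m}(F\cdot u_\mu)$, given their preactivations, then has $L^2$ norm at most $r^m$. By Cauchy–Schwarz, all such tuples contribute at most

$$CP^{-m\epsilon}\Big(\sum_\mu|v_\mu|\Big)^p\le C\|v\|^p .$$

Finally, $\|v\|^2\le Cv^\top Kv$.

(c) By (b) and the Paley–Zygmund inequality, $\mathbb E\min(|v^\top z|,1)\ge c_0$ for all unit vectors $v$. Consider those with $v^\top K^{-1}v\le c_1$. Since $v^\top z=(K^{-1/2}v)^\top\phi$, these linear functions have Rademacher complexity at most $\sqrt{c_1P/N}$. For small $c_1$, symmetrization, contraction and bounded differences give

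$$\frac1N\sum_i\min(|v^\top z_i|,1)\ge c_0/2$$

for all such $v$, with probability at least $1-e^{-cN}$. On this event $R^{-1}\succeq\min(c_0^2/4,\lambda c_1)I$. Off it, use $\|R\|\le P/\lambda$. Removing two features does not affect the argument. ∎

**Lemma A.2.** *Under (A1), the labels (1) satisfy (A2) and (A3).*

*Proof.* The link is not a polynomial, so there is an odd $m\ge2/\epsilon$ with $b_m\ne0$. We have $\mathbb E\,yy^\top=\sum_jb_j^2\Theta^{\circ j}$. Each odd term with $j<m$ is at most $(b_j/a_j)^2K$. By (5), the other terms sum to at most $CI\preceq C'K$. This proves (A2).

Put $v_\mu=h_m(\theta\cdot u_\mu)$. Then $\mathbb E\,v^\top Kv\le2P$ by (5), and $y^\top v/P\to b_m$ in probability by (4). The inequality $y^\top K^{-1}y\ge(y^\top v)^2/v^\top Kv$ gives (A3). ∎

**Lemma A.3.** *Let $(p_a)_{a\le d}$ be probability vectors with $\max_ap_a\to0$. Let $G\sim\mathcal N(0,I_d)$ and $\pi_S=(|S|!\prod_{a\in S}p_a)^{1/2}$. For a fixed $f=\sum_jf_jh_j\in L^2$, uniformly in $s\in\{-1,1\}^d$,*

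$$\mathbb E\Big(f\Big(\sum_a\sqrt{p_a}s_aG_a\Big)-\sum_Sf_{|S|}\pi_Ss^SG^S\Big)^2\to0 .$$

*Proof.* Gaussian integration by parts shows that the second sum is the orthogonal projection on the monomials $G^S$. The expectation therefore equals $\sum_jf_j^2(1-\sum_{|S|=j}\pi_S^2)$. The inner sum is the probability that $j$ independent draws from $p$ are distinct, which tends to one. Dominated convergence concludes. ∎

Let $\hat g_S(F)$ be the Fourier coefficients of $x\mapsto g_x(F)$. Write $F^S$ for the product of the coordinates of $F$ indexed by $S$. Lemma A.3 with $p_a=1/D$ and Parseval's identity give

$$\sum_j\sum_{|S|=j}\Big\|\hat g_S-a_j\sqrt{j!/D^j}\,F^S\Big\|_{L^2}^2\to0 .\tag{6}$$

## B Proof of Proposition 4.1

Let $\psi(F)$ take values in the unit ball of a finite-dimensional Hilbert space, and write $\psi_i=\psi(F_i)$. Define

$$T=\mathbb E\,\psi z^\top,\quad\hat T=\frac1N\sum_i\psi_iz_i^\top R,\quad\Delta=\hat T-TJ,\quad\rho=\mathbb E\|\psi-TJz\|^2,\quad\eta=K^{-1/2}y .$$

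The ridge solution, the definition of $q$ and (A2) become

$$\frac1{\sqrt N}\sum_iw_i\psi_i=\hat T\eta,\qquad q=\frac{\|J\eta\|^2}{N-\operatorname{tr}J^2},\qquad\mathbb E\,\eta\eta^\top\preceq CI .$$

Bessel's inequality gives $\|T\|_F\le1$. From (2) we get $\lambda\le\gamma\le\lambda+P/N$, $cI\preceq J\preceq I$ and $N-\operatorname{tr}J^2\ge N\lambda/\gamma$. In particular, $q$ is bounded in probability.

### B.1 Removing one feature

Subscripts on $R$, $\hat T$ and $\Delta$ list the features omitted from the sums. Put $\ell_i=z_i^\top R_iz_i/N\in[0,P/(N\lambda)]$, $e_i=\psi_i-\hat T_iz_i$ and $\hat e_i=\psi_i-\hat Tz_i$. The Sherman–Morrison formula gives

$$z_i^\top R=\frac{z_i^\top R_i}{1+\ell_i},\qquad\hat e_i=\frac{e_i}{1+\ell_i},\qquad\Delta-\Delta_i=\frac1N\hat e_iz_i^\top R_i .\tag{7}$$

Let $\Psi$ and $\mathbf Z$ have columns $\psi_i/\sqrt N$ and $z_i/\sqrt N$. Then $\hat T=\Psi\mathbf Z^\top R$ and $\|\mathbf Z^\top R\|^2\le\|R\|$. The vectors $\hat e_i/\sqrt N$ are the columns of $\Psi(I-\mathbf Z^\top R\mathbf Z)$, and the second factor is a contraction. Hence

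$$\|\hat T\|_F^2\le\|R\|\,\|\Psi\|_F^2,\qquad\frac1N\sum_i\hat e_i\hat e_i^\top\preceq\Psi\Psi^\top .\tag{8}$$

Lemma A.1 now gives $\|\Delta\|_F,\|\Delta_i\|_F,\|e_i\|\prec1$ and $\|\Delta-\Delta_i\|_F\prec N^{-1/2}$.

**Lemma B.1.** *Uniformly over deterministic $Q$ with $\|Q\|\le1$,*

$$\frac1Nz_1^\top R_1Qz_1=\frac\gamma{\lambda N}\operatorname{tr}(JQ)+o(1)\quad\text{in }L^2 .$$

*In particular, $1+\ell_1=\gamma/\lambda+o(1)$ in $L^2$, and $\|\mathbb ER_1-(\gamma/\lambda)J\|_1=o(N)$.*

*Proof.* By Lemma A.1, the left side equals $N^{-1}\operatorname{tr}(R_1Q)+o(1)$ in $L^2$. Removing feature $j$ changes $R_1$ by a rank-one matrix of norm at most $\|R_{1j}\|$. By Efron–Stein, the normalized trace has variance $O(1/N)$. It remains to find its mean.

Put $\gamma'=\lambda(1+\mathbb E\ell_1)$. By (7),

$$I=\lambda K^{-1}R+\frac1N\sum_i\frac{z_iz_i^\top R_i}{1+\ell_i}.$$

Multiply on the right by $Q$, take expected traces, and use the concentration just proved. This gives

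$$\frac{\gamma'}\lambda\operatorname{tr}Q=\mathbb E\operatorname{tr}\big[(I+\gamma'K^{-1})R_1Q\big]+o(N).$$

Replacing $Q$ by $Q(I+\gamma'K^{-1})^{-1}$ proves the claim with $\gamma'$ in place of $\gamma$. The case $Q=I$ of that claim says that $\gamma'$ solves (2) up to $o(1)$. Both numbers lie in $[\lambda,\lambda+P/N]$, where the left side of (2) has derivative at most $-c$. Thus $\gamma'-\gamma\to0$. ∎

### B.2 Mean and covariance

**Lemma B.2.** *Let $Y$ be a matrix-valued function of the features that is invariant under permuting them, and let $Y_1$ not depend on $F_1$. If $\|Y\|_F\prec1$ and $\|Y-Y_1\|_F\prec N^{-1/2}$, then*

$$\mathbb E\langle\Delta J^{-1},Y\rangle=\frac\gamma\lambda\,\mathbb E\langle\hat e_1,(Y-Y_1)z_1\rangle+o(1).\tag{9}$$

*Consequently, uniformly in $\psi$,*

$$\|\mathbb E\Delta\|_F\to0,\qquad\Big\|\mathbb E\Delta^\top\Delta-\frac{\rho J^2}{N-\operatorname{tr}J^2}\Big\|_1\to0,\qquad\mathbb E\|e_1\|^2=\frac{N\rho}{N-\operatorname{tr}J^2}+o(1).\tag{10}$$

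*Proof.* The normal equation is $\lambda\hat TK^{-1}=N^{-1}\sum_i\hat e_iz_i^\top$. By exchangeability,

$$\lambda\,\mathbb E\langle\hat TK^{-1},Y\rangle=\mathbb E\langle\hat e_1,Yz_1\rangle .$$

Use Lemma B.1 to replace $\hat e_1$ by $(\lambda/\gamma)e_1$, and then average over $F_1$:

$$\mathbb E\langle\hat e_1,Y_1z_1\rangle=\frac\lambda\gamma\mathbb E\langle T-\hat T_1,Y_1\rangle+o(1)=\frac\lambda\gamma\mathbb E\langle T-\hat T,Y\rangle+o(1).$$

Subtracting gives (9), because $\hat T(I+\gamma K^{-1})-T=\Delta J^{-1}$.

The choice $Y=Y_1=\mathbb E\Delta$ gives the first claim in (10). Next take $Y=\Delta QJ$ and $Y_1=\Delta_1QJ$, and put $\beta=\mathbb E\|e_1\|^2$. By (7) and Lemma B.1,

$$\mathbb E\operatorname{tr}(\Delta^\top\Delta Q)=\frac\beta N\operatorname{tr}(J^2Q)+o(1),$$

uniformly over $\|Q\|\le1$. This means $\|\mathbb E\Delta^\top\Delta-\beta J^2/N\|_1\to0$.

Finally, write $e_1=(\psi_1-TJz_1)-\Delta_1z_1$. The cross term in $\beta$ vanishes in the limit because $\|\mathbb E\Delta_1\|_F\to0$. Hence $\beta=\rho+\beta\operatorname{tr}(J^2)/N+o(1)$, which gives the other two claims. ∎

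### B.3 Concentration

**Lemma B.3.** *Suppose that $\mathbb E\langle\psi_1,\psi_2\rangle^2\to0$. Let $v$ be a random vector, bounded in probability, with $(v,y)$ independent of the features. Then*

$$\|\Delta\eta+v\|^2=\|v\|^2+q\rho+o_{\mathbb P}(1).$$

*Proof.* Let $X$ be the left side. For symmetric $Q$, (A2) gives $\mathbb E|\eta^\top Q\eta|\le C\|Q\|_1$. By (10), the average $\mathbb E_FX$ over the features equals $\|v\|^2+q\rho+o_{\mathbb P}(1)$.

Since $\|\eta\|^2/N$ is bounded in probability, we may fix $v$ and $\eta$ with $\|\eta\|^2\le CN$. Then $\omega_i=z_i^\top R_i\eta/\sqrt N\prec1$, and removing feature $i$ changes $\Delta\eta$ by $\omega_i\hat e_i/\sqrt N$. Efron–Stein, Cauchy–Schwarz and (8) give

$$\begin{aligned}\operatorname{Var}_FX&\le\frac8N\,\mathbb E_F\sum_i\omega_i^2\langle\Delta\eta+v,\hat e_i\rangle^2+\frac CN\\&\le8\,\mathbb E_F\Big[X\,\|\Psi\|\Big(\frac1N\sum_i\omega_i^4\|\hat e_i\|^2\Big)^{1/2}\Big]+\frac CN .\end{aligned}$$

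Also $\mathbb E\|\Psi\|^4\le\mathbb E\|\Psi^\top\Psi\|_F^2\le1/N+\mathbb E\langle\psi_1,\psi_2\rangle^2\to0$. Hölder's inequality yields $\operatorname{Var}_FX\le o(1)\big(1+(\mathbb E_FX^2)^{1/2}\big)$. Therefore $\operatorname{Var}_FX\le o(1)(1+\mathbb E_FX)$, and Chebyshev's inequality concludes. ∎

*Proof of Proposition 4.1.* Put $\mathcal K(r)=\sum_ja_j^2r^j$. Let $\psi(F)$ be the function $x\mapsto g_x(F)$, viewed in $L^2$ of some distribution on the cube. For independent $x,x'$ with that distribution,

$$\mathbb E\langle\psi_1,\psi_2\rangle^2=\|\mathbb E\,\psi\psi^\top\|_F^2=\mathbb E\,\mathcal K(x\cdot x'/D)^2\le\mathbb E(x\cdot x'/D)^2 .\tag{11}$$

This is at most $2/D$ for the uniform distribution and for (3). Projecting $\psi$ can only decrease it. For the uniform distribution, apply Lemma B.3 to the level-$j$ part of $\psi$, with $v=TJ\eta$. This $v$ is the level-$j$ part of $\bar y$, so the first claim follows.

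For the tail, let $m_j=\sum_{|S|=j}\mathbb E\,\hat g_S^2$. By (6), $m_j\to a_j^2$. Writing the total influence in terms of single flips gives

$$\sum_jjm_j=\frac D2\big(\mathcal K(1)-\mathcal K(1-2/D)\big)\to\sum_jja_j^2 .$$

Hence $\lim_n\limsup_D\sum_{j>n}jm_j=0$. By (A2) and (8),

$$\mathbb E_y\sum_{j>n}jW_j[\hat y]\le C\|R\|\cdot\frac1N\sum_i\sum_{|S|>n}|S|\,\hat g_S(F_i)^2 .$$

The factor $\|R\|$ is bounded in probability, and the last factor has mean $\sum_{j>n}jm_j$. ∎

### B.4 Gaussian fluctuations

The next lemma is needed only for the classification error.

**Lemma B.4.** *Suppose also that the labels are uniformly bounded and that $q$ tends to a constant $q_\infty$ in probability. Let $\psi$ be scalar. Let $\Omega$ be a complex random variable with $|\Omega|\le1$ and $(\Omega,y)$ independent of the features. For fixed $k\in\mathbb R$, uniformly in $\psi$ and $\Omega$,*

$$\chi(k):=\mathbb E\big[\Omega e^{ik\Delta\eta}\big]=\mathbb E[\Omega]\,e^{-k^2\rho q_\infty/2}+o(1).$$

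*Proof.* Let $\mathbb E'$ average over $(\Omega,y)$. Put $Y=\mathbb E'[\Omega e^{ik\Delta\eta}\eta^\top]J$, and define $Y_1$ using $\Delta_1$. By (A2), $\|Y\|\le C$ and $\|Y-Y_1\|\le C\|\Delta-\Delta_1\|$. We may therefore apply (9) to real and imaginary parts. Its left side is $-i\chi'(k)$.

On the right, expand $e^{ik\Delta\eta}-e^{ik\Delta_1\eta}$ to first order. We have $(\Delta-\Delta_1)\eta\prec N^{-1/2}$ and $\eta^\top Jz_1\prec N^{1/2}$, so the remainder contributes $O(N^{-1/2})$. Thus

$$\chi'(k)=-k\frac\gamma\lambda\,\mathbb E\Big[\hat e_1^2\,\frac{z_1^\top R_1Qz_1}N\Big]+o(1),\qquad Q=\mathbb E'\big[\Omega e^{ik\Delta_1\eta}\eta\eta^\top\big]J .$$

The matrix $Q$ is bounded and independent of $F_1$. By Lemma A.1(a), the fraction may be replaced by $\mathbb E'[\Omega e^{ik\Delta_1\eta}\,\eta^\top JR_1\eta/N]$.

For fixed $\eta$, consider the two quantities

$$\eta^\top JR_1\eta/N,\qquad\mathbb E_{F_1}e_1^2=\mathbb E\psi^2-\|T\|^2+\|\hat T_1-T\|^2 .$$

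By the rank-one updates and Lemma A.1(b), removing one more feature changes each by a term $\prec1/N$. Both therefore have variance $O(1/N)$. Lemma B.1 and (A2) show that the first equals $(\gamma/\lambda)\,q_\infty(1-\operatorname{tr}J^2/N)+o_{\mathbb P}(1)$. The mean of the second is given in (10).

All moments are bounded, so we may substitute these values, together with $\hat e_1=(\lambda/\gamma)e_1+o_{\mathbb P}(1)$. We obtain $\chi'(k)=-k\rho q_\infty\chi(k)+o(1)$, uniformly for bounded $k$. Integration concludes. ∎

## C Proof of Theorem 4.2

Let $T^{(j)}$ be the matrix $T$ for the level-$j$ part of $x\mapsto g_x(F)$. Then

$$W_j[\bar y]=\|T^{(j)}J\eta\|^2,\qquad\rho_j=m_j-\|T^{(j)}\|_F^2+\|T^{(j)}(I-J)\|_F^2 .$$

**Levels above one.** The monomials $F^S$ are orthonormal. Bessel's inequality for each coordinate of $z$ gives $\sum_S\|\mathbb E\,F^Sz\|^2\le P$. By (6),

$$\|T^{(j)}\|_F\le|a_j|\sqrt{j!\,P/D^j}+o(1).$$

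This tends to zero for every $j\ge2$, because $a_2=0$ and $P=o(D^3)$. For these levels, $W_j[\bar y]\to0$ in probability and $\rho_j\to a_j^2$.

**Level one.** We have $\mathbb E[F\phi_\mu]=\kappa_1u_\mu$. By (6), $\|T^{(1)}\|_F^2=\kappa_1^2d_{\rm eff}/D+o(1)$.

**The ratio.** Since $q\ge c\|\eta\|^2/N$, assumption (A3) makes $1/q$ bounded in probability. Summing Proposition 4.1 over the levels gives

$$M_{\hat y}=1+\frac{\bar\kappa_2-\kappa_2}{\kappa_2-\kappa_1^2d_{\rm eff}/D+\Xi}+o_{\mathbb P}(1),\qquad\Xi=\|T^{(1)}(I-J)\|_F^2+\frac{\|T^{(1)}J\eta\|^2}q .$$

The denominator is at least $\kappa_2-\kappa_1^2>0$. Part (a) follows from $\Xi\ge0$. Part (c) follows because in that case $\|T^{(1)}\|_F\to0$.

**The threshold.** Let $\alpha=1$ and $\lambda\le1$. Equation (2), Jensen's inequality and $\operatorname{tr}K\le P$ give

$$\frac\lambda\gamma=1-\frac PN+\frac\gamma N\operatorname{tr}(K+\gamma)^{-1}\ge\frac\gamma{1+\gamma}+o(1).$$

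So $\gamma\le2\sqrt\lambda$ for large $D$. With constants independent of $\lambda$, it follows that for large $D$

$$\|I-J\|\le C\sqrt\lambda,\qquad N-\operatorname{tr}J^2\le CN\sqrt\lambda,\qquad q\ge\frac{c\|\eta\|^2}{N\sqrt\lambda},\qquad\mathbb E\|T^{(1)}J\eta\|^2\le C .$$

By (A3), $\Xi$ tends to zero in probability as $D\to\infty$ and then $\lambda\to0$. This proves (b). ∎

## D Proof of Theorem 4.3

Let $p_a\in\{1/D,2/D\}$ be the fraction of positions that carry $s_a$ in (3). For such an input,

$$\frac{F\cdot x}{\sqrt D}=\sum_{a\le d}\sqrt{p_a}s_aG_a,\qquad\frac{\theta\cdot x}{\sqrt D}=\sum_{a\le d}\sqrt{p_a}s_a\vartheta_a,$$

where $G$ and $\vartheta$ are standard Gaussian vectors, linear in $F$ and $\theta$ respectively. Functions of $F$ carry the $L^2$ inner product. Let $\mathcal S$ be the family of subsets of $[d]$ of odd size at most $L$, and let $\Pi$ project on the span of $\{G^S:S\in\mathcal S\}$.

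With $\mathcal Tv=v^\top\phi$, we have $\mathcal J=\mathcal T(K+\gamma)^{-1}\mathcal T^*$. This is a positive semidefinite contraction of rank at most $P$, and

$$\|(I-\mathcal J)g\|^2\le\langle g,(I-\mathcal J)g\rangle=\min_v\big(\|g-\mathcal Tv\|^2+\gamma\|v\|^2\big).\tag{12}$$

**Average over the inputs.** By Hoeffding's inequality, all overlaps between distinct inputs are at most $D^{-1/3}$ in absolute value, with probability tending to one. This gives (A1). We claim that also, in probability,

$$\frac1P\sum_{\mu\ne\nu}\Theta_{\mu\nu}^{2L+4}\to0,\qquad\sum_{S\in\mathcal S}a_{|S|}^2\pi_S^2\|(I-\mathcal J)G^S\|^2\to0 .\tag{13}$$

The first quantity has mean $O(P/D^{L+2})$. For the second, use $v_\mu=(s^\mu)^S/P$ in (12). Then $\|v\|^2=1/P$, and $\mathcal Tv$ is an average of $P$ independent vectors of norm at most one, with mean $\tilde g_S=\mathbb E_s[s^Sg_x]$. The second quantity therefore has mean at most

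$$\sum_{S\in\mathcal S}\|a_{|S|}\pi_SG^S-\tilde g_S\|^2+CD^L/P .$$

This tends to zero by Lemma A.3 and Parseval's identity. It now suffices to fix an arbitrary sequence of input sets satisfying (A1) and (13).

**Reduction to a projection.** Put $\mathcal D=\mathcal J-\Pi$, so that $\|\mathcal D\|\le1$. We show that

$$\mathbb E_x\|\mathcal Dg_x\|^2\to0\tag{14}$$

both for uniform $x$ and for $x$ drawn from (3). Replace $g_x$ by its approximation from Lemma A.3, and let $\mathcal H_j$ project on Hermite degree $j$. In either case the contribution of degree $j$ is at most $a_j^2$. It is also at most $C_jD^{-j}\|\mathcal D\mathcal H_j\|_F^2$. So it is enough to show $\|\mathcal D\mathcal H_j\|_F^2=o(D^j)$ for each odd $j$.

For $j\ge L+2$, we have $\|\mathcal D\mathcal H_j\|_F^2=\|\mathcal J\mathcal H_j\|_F^2\le P=o(D^j)$.

For $j\le L$, complete $G$ to orthonormal Gaussian coordinates $G_1,\dots,G_D$, and use their product Hermite basis. All but $O(D^{j-1})$ basis elements of degree $j$ are monomials $G^S$. If $S\not\subseteq[d]$, then $G^S$ is orthogonal to every function of $G_1,\dots,G_d$, so $\mathcal DG^S=0$. The sets $S\subseteq[d]$ contribute $o(D^j)$ by (13), since $a_j^2\pi_S^2\ge cD^{-j}$. This proves (14).

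**Fluctuation weights.** The monomials $F^S$ with $|S|=j$ span a subspace of codimension $O(D^{j-1})$ in Hermite degree $j$. For odd $j\le L$, it follows that $\sum_{|S|=j}\|\Pi F^S\|^2=\binom dj+O(D^{j-1})$. For $j>L$ this sum is zero. By (6) and (14),

$$\rho_j=a_j^2\frac{j!}{D^j}\sum_{|S|=j}\|(I-\Pi)F^S\|^2+o(1)\to W_j^{\rm fl}.$$

**Signal weights.** Define

$$\zeta=\sum_{S\in\mathcal S}\frac{b_{|S|}}{a_{|S|}}\vartheta^SG^S,\qquad r=y-\mathcal T^*\zeta .$$

Then $\mathbb E_\theta\langle\zeta,g\rangle^2\le C\|g\|^2$ for every $g$. For $x$ of the form (3), $\langle\zeta,g_x\rangle$ is the projection of the label of $x$ on the monomials $\vartheta^S$, $S\in\mathcal S$. By Lemma A.3, uniformly over these $x$,

$$\mathbb E_\theta\big(\langle\zeta,g_x\rangle-\tau_{\le L}(\theta\cdot x/\sqrt D)\big)^2\to0 .\tag{15}$$

Since $\theta$ and $F$ have the same law, we also have

$$\mathbb E_\theta(v^\top r)^2=\Big\|(I-\Pi)\sum_\mu v_\mu\tau(F\cdot u_\mu)\Big\|^2\le C\|(I-\Pi)\mathcal Tv\|^2 .$$

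To see the inequality, fix an odd $m>\max(L,2/\epsilon)$. In each odd degree $j<m$, the two functions differ by the factor $b_j/a_j$. By (5), the degrees $j\ge m$ contribute at most $C\|v\|^2$ on the left and at least $c\|v\|^2$ on the right.

Now choose $v=(K+\gamma)^{-1}\mathcal T^*g_x$. Then

$$\bar y(x)-\langle\zeta,g_x\rangle=\langle\zeta,\mathcal Dg_x\rangle+v^\top r,\qquad(I-\Pi)\mathcal Tv=(I-\Pi)\mathcal Dg_x .$$

By (14), for both distributions of $x$,

$$\mathbb E_{\theta,x}\big(\bar y(x)-\langle\zeta,g_x\rangle\big)^2\to0 .\tag{16}$$

Combine this with (6) and the codimension bound above. The result is

$$W_j[\bar y]=a_j^2\frac{j!}{D^j}\|\mathcal H_j\zeta\|^2+o_{\mathbb P}(1)=b_j^2\frac{j!}{D^j}\sum_{S\in\mathcal S,\,|S|=j}(\vartheta^S)^2+o_{\mathbb P}(1).$$

The main term has mean tending to $W_j^{\rm sig}$ and variance $O(1/D)$.

**Size of the fluctuation.** The matrix $\sum_{j\le L}a_j^2\Theta^{\circ j}$ has rank $O(D^L)=o(P)$. By (13), the rest of $K$ differs from $AI$ by $o(\sqrt P)$ in Frobenius norm. So all but $o(P)$ eigenvalues of $K$ equal $A+o(1)$. Equation (2) then gives $A/(A+\gamma)\to t$ and $\operatorname{tr}J^2/N\to\alpha t^2$.

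Put $Q=K(K+\gamma)^{-2}$, $\tau_{>L}=\tau-\tau_{\le L}$ and $\tilde r_\mu=\tau_{>L}(\theta\cdot u_\mu)$. We have

$$\mathbb E\|Q^{1/2}\mathcal T^*\zeta\|^2=\mathbb E\|\mathcal J\zeta\|^2=O(D^L),$$

and $\mathbb E\|r-\tilde r\|^2=o(P)$ by (15). Hence $y^\top Qy=\tilde r^\top Q\tilde r+o_{\mathbb P}(P)$.

By (13), $\mathbb E\,\tilde r\tilde r^\top=BI+E$ with $\|E\|_F^2=o(P)$. The bounded matrix $Q'=Q-A(A+\gamma)^{-2}I$ has $\|Q'\|_1=o(P)$. Therefore

$$\mathbb E|\tilde r^\top Q'\tilde r|\le B\|Q'\|_1+\|Q'\|_F\|E\|_F=o(P).$$

Finally, $\|\tilde r\|^2/P\to B$ by (4). Thus $q\to q_\infty$ in probability, and Proposition 4.1 gives the limit of $M_{\hat y}$.

**Test loss.** For every $x$ of the form (3),

$$\|(I-\Pi)g_x\|^2=\kappa_2-\sum_{S\in\mathcal S}a_{|S|}^2\pi_S^2\to A .$$

By (14), $\|(I-\mathcal J)g_x\|^2\to A$ in mean over $x$. By (11), we may apply Lemma B.3 in $L^2$ of the distribution (3), with $v$ equal to $\bar y$ minus the teacher. Then $\rho\to A$. By (15) and (16),

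$$\|v\|^2=\mathbb E_x\tau_{>L}(\theta\cdot x/\sqrt D)^2+o_{\mathbb P}(1).$$

The main term has mean $B$, and its variance vanishes by (4). The test loss therefore tends to $B+Aq_\infty$.

**Classification error.** For fixed $x$, apply Lemma B.4 with $\psi=g_x$ and $\Omega=e^{ik'\theta\cdot x/\sqrt D}$, where $k'\in\mathbb R$. Then average over $x$. Together with (15) and (16), this gives

$$\big(\theta\cdot x/\sqrt D,\ \hat y(x)\big)\Rightarrow\big(Z,\ \tau_{\le L}(Z)+\sqrt{Aq_\infty}\,Z'\big),$$

where $Z'$ is an independent standard Gaussian. Since $Aq_\infty>0$, the boundary of the error event has limiting probability zero. The limiting probability of the event is $\epsilon_g$. ∎

## E Proof of Corollary 4.4

Since $\sigma'=1-\sigma^2\in[0,1]$, we have $\bar\kappa_2\le\kappa_1=1-\kappa_2$. The inequalities $\kappa_1^2\le\kappa_2$ and $\cosh z\le e^{z^2/2}$ then give

$$\frac{3-\sqrt5}2\le\kappa_2\le1-\frac1{\sqrt3}<\frac12 .$$

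**Case (i).** Let $\varphi$ be the Gaussian density and $z_0=\sqrt{2\ln2}$, so that $\varphi(z_0)=\varphi(0)/2$. Direct integration gives

$$b_1=4\varphi(z_0)-2\varphi(0)=0,\qquad\sqrt6\,b_3=2z_0^2\varphi(0)>0 .$$

Hence $M_{\rm sig}=3$. Since $a_j^2/2\le W_j^{\rm fl}\le a_j^2$,

$$M_{\rm fl}\le1+\frac{\bar\kappa_2-\kappa_2}{\kappa_2/2}\le\frac2{\kappa_2}-3\le\sqrt5 .$$

**Case (ii).** Here $\sum_jb_j^2\delta^j=\frac2\pi\arcsin\delta$. As $L\to\infty$,

$$M_{\rm sig}\to\frac\delta{\sqrt{1-\delta^2}\,\arcsin\delta}\ge\frac{2\delta}{\pi\sqrt{1-\delta^2}} .$$

This exceeds 3 for $\delta\ge0.98$ and diverges as $\delta\to1$. The ratio $(1-\delta^j)/j$ decreases in $j$, so Chebyshev's association inequality gives

$$M_{\rm fl}\to\frac{\sum_jja_j^2(1-\delta^j)}{\sum_ja_j^2(1-\delta^j)}\le\frac{\sum_jj^2a_j^2}{\sum_jja_j^2}=1+\frac{\mathbb E\,\sigma''(Z)^2}{\bar\kappa_2}\le1+4\kappa_2<3 .$$

The second inequality uses association again: $\sigma''^2=4\sigma^2\sigma'^2$, and $\sigma'^2$ is a decreasing function of $\sigma^2$.

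**Shape of the curves.** In both cases $M_{\rm fl}<M_{\rm sig}$. The limiting BMD is thus strictly decreasing in $q_\infty$, while the test loss is strictly increasing. As $\lambda\to0$, we have $\alpha t^2\to\min(\alpha,1/\alpha)$. This gives the stated shape of the BMD. It also gives $q_\infty\to\infty$ and $\epsilon_g\to1/2$ at $\alpha=1$.

It remains to show that $\epsilon_g<1/2$ whenever $0<q_\infty<\infty$. Put $\xi=\tau(Z)\tau_{\le L}(Z)$ and $f(r)=\operatorname{erf}(r/\sqrt{2Aq_\infty})$. We need $\mathbb Ef(\xi)>0$.

In case (ii), take $L$ large enough that $\mathbb E(\xi-1)^2=B<1/4$. The function $f$ is odd, increasing and concave on $[0,\infty)$, so $f(r)\ge f(1)(1-2|r-1|)$ for all $r$. Hence $\mathbb Ef(\xi)\ge f(1)(1-2\sqrt B)>0$.

In case (i), restrict by symmetry to $Z=z>0$. Then $|\xi|$ is proportional to $|z^3-3z|$, and $\xi<0$ only on $(z_0,\sqrt3)\subset(1,\sqrt3)$. Match each such $z$ with the point $z'\in(0,1)$ at which $|z^3-3z|$ has the same value. The relation $z^2+zz'+z'^2=3$ implies $z^2+z'^2\ge2$. Therefore

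$$\left|\frac{dz'}{dz}\right|=\frac{z^2-1}{1-z'^2}\ge1,\qquad\varphi(z')>\varphi(z).$$

The positive contribution of the points $z'$ to $\mathbb Ef(\xi)$ thus exceeds the whole negative contribution. ∎
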